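\documentclass{llncs}
\usepackage{times,latexsym,amsmath,amssymb}

\newcommand{\pf}{\noindent{\bf Proof:\ \ }}
\newcommand{\eop}{\mbox{$\Box$}\medskip}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\title{Envy-free online cake cutting in random order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Suppose $n$ agents arrive one at a time, and each leaves with a piece of cake before the next appears. Guaranteeing envy-freeness then costs a factor of order $n$ in Nash welfare. We show that, if the order is random and a small chance of failure is allowed, this factor can be polylogarithmic. We assume that $n$ is known, that the cake consists of $m$ known homogeneous segments, and that cake can be discarded. The valuations are additive, and otherwise arbitrary and unknown. We give a deterministic and truthful procedure which, with probability at least $1-\delta$, is exactly envy free and within a factor $O(\log n\log(mn/\delta))$ of the best offline Nash welfare. The dependence on $m$ disappears if we tolerate envy by a factor $1+1/n$. We prove a matching lower bound for $m=n$ and $e^{-\sqrt n}\le\delta\le 1/2$. It holds even for procedures that are randomized, are not truthful, allow envy by a constant factor, and keep $\sqrt n$ agents waiting. In particular, for $n\le m\le n^{O(1)}$ and $1/n\le\delta\le1/2$, the optimal competitive ratio is $\Theta(\log^2 n)$.
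\end{abstract}

\section{Introduction}

\begin{quote}
{\em You are serving the cake at a large wedding. The guests file past, take a plate and walk away. Some want icing and some want fruit, and you have no idea how many there are of each. Later on they will all compare plates. You could give everybody an identical sliver of everything. Can you do much better without starting a quarrel?}
\end{quote}

Walsh \cite{walsh} introduced {\em online} cake cutting to model problems of this kind, such as booking time on a telescope. He proved that no deterministic online procedure which allocates the whole cake is envy free. He therefore proposed weaker forms of fairness, and asked how well online procedures compete with offline ones. Later work recovered envy-freeness together with good efficiency by assuming that agents belong to a few types whose distribution is known \cite{sinclair}. What can be done if we know nothing about the agents still to come?

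The difficulty is that every piece we hand out commits us in two ways. We must be able to match it for every later agent who likes it, which calls for small pieces. We must also never give a later agent something that its owner prefers, which calls for large pieces. In the worst arrival order, these commitments leave us little better off than with identical slivers.

We show that a random arrival order is enough to reconcile them. Suppose that the number $n$ of agents is known, that the cake has $m$ known homogeneous segments, and that we may discard cake. Our main results are as follows.
\begin{itemize}
\item A simple truthful procedure is, with probability at least $1-\delta$, exactly envy free and $O(\log n\log(mn/\delta))$-competitive for Nash welfare. With envy by a factor $1+1/n$, its ratio is $O(\log n\log(n/\delta))$ for every $m$ (Proposition~\ref{upper}).
\item For $m=n$ and $e^{-\sqrt n}\le\delta\le1/2$, every procedure with such a guarantee has ratio $\Omega(\log n\log(n/\delta))$. This remains true if we give up truthfulness, tolerate envy by any constant factor, and let $\sqrt n$ agents wait (Proposition~\ref{lower}).
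\end{itemize}
The procedure offers a menu which grows by one thin layer of cake at each arrival. Each new layer is priced so that no departed agent would have wanted it. Only agents who would set a new record for their interest in a segment buy its new layers, and in a random order such agents soon become scarce.

\section{Online cake cutting in random order}

The cake is made of $m$ known segments, and every agent values each segment uniformly. We relax this in Section~\ref{unknown}. There are $n\ge2$ agents.

\begin{definition}[Allocation]
A {\em piece} is a vector $x\in[0,1]^m$, where $x(g)$ is the fraction that it contains of segment $g$. An {\em allocation} gives each agent $i$ a piece $p_i$, with $\sum_i p_i\le\one$.
\end{definition}

Here $\one$ is the vector of ones. Inequalities, maxima, minima and positive parts of vectors are taken coordinate by coordinate. Cake that is not allocated is discarded or, as Walsh suggests, given to a dummy agent.

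\begin{definition}[Valuation]
Agent $i$ has a value $v_i(g)\ge0$ for each segment, with $\sum_g v_i(g)=1$. The value of a piece is $v_i(x)=\sum_g v_i(g)x(g)$, and that of a set $B$ of segments is $v_i(B)=\sum_{g\in B}v_i(g)$. A {\em profile} is a list of $n$ valuations.
\end{definition}

\begin{definition}[Online procedure]
An {\em online procedure} knows $n$ and the segments. At time $t=1,\dots,n$, agent $\pi_t$ arrives and reports a valuation. The procedure, which sees only the reports so far, gives this agent a piece which can never be changed. In {\em random order}, the profile is fixed first and $\pi$ is then a uniformly random permutation.
\end{definition}

A guarantee in random order also holds when valuations are drawn independently from one unknown distribution. For the lower bound, we allow a procedure to {\em keep $k$ agents waiting}. This means that, for each $T$, it need only serve all but $k$ of the first $T$ agents before the next one arrives. We say that these agents are served {\em by time $T$}.

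\section{Fairness and efficiency properties}

We write $u_i=v_i(p_i)$, and $H_n=\sum_{t\le n}1/t$.

\begin{description}
\item[Envy-freeness:] For $\alpha\ge1$, an allocation is {\em $\alpha$-envy free} iff $v_i(p_j)\le\alpha u_i$ for all $i,j$. It is {\em envy free} iff this holds with $\alpha=1$. Following \cite{walsh}, it is {\em weakly envy free} iff no agent prefers a piece allocated after their arrival to their own.
\item[Truthfulness:] A procedure is {\em truthful} iff no agent can gain by misreporting their valuation, whatever the arrival order and the other reports.
\item[Nash welfare:] This is the geometric mean $(\prod_i u_i)^{1/n}$. An allocation is {\em $\lambda$-competitive} iff no allocation has more than $\lambda$ times its Nash welfare.
\item[Efficiency:] An allocation is {\em $\lambda$-efficient} iff all $u_i$ are positive and every allocation $(y_i)$ satisfies
\[
\frac1n\sum_i\frac{v_i(y_i)}{u_i}\le\lambda .
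\]
This is also known as approximate proportional fairness \cite{public}. By the inequality of arithmetic and geometric means, such an allocation is $\lambda$-competitive. Moreover, for any $k$, no reallocation makes more than $n/k$ agents better off by a factor $k\lambda$.
\end{description}

We prove our upper bound for efficiency, and our lower bound for the weaker property of competitiveness. Offline, an allocation that maximizes Nash welfare is envy free and $1$-efficient (see \cite{varian,cgg}). So any loss is due to working online.

Giving everyone $\one/n$ is envy free and $n$-efficient. If we allow no chance of failure, this is essentially the best that we can do. The argument is of the same kind as the impossibility results in \cite{walsh,kash}.

\begin{proposition}\label{worst}
Let $m=n$. If an online procedure is always $\alpha$-envy free, then there is a profile on which it is never $\lambda$-competitive for $\lambda<n/(e\alpha)$.
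\end{proposition}
\pf
Let agent $i$ value only segment $i$, so that the best Nash welfare is $1$. At time $t$, the procedure cannot exclude that all later agents have the same valuation as $\pi_t$. Hence $\pi_t$ gets value at most $\alpha/(n-t+1)$. The Nash welfare is at most $\alpha/(n!)^{1/n}\le e\alpha/n$.
\eop

Why not use the egalitarian or utilitarian measures considered in \cite{walsh}? A procedure that is envy free with probability $1-\delta$ on every profile must, with this probability, give the first agent value at most $1/n$, since all the agents might be identical. On the profile above, it thus loses a factor $n$ in egalitarian welfare. For utilitarian welfare, envy-freeness costs a factor $\Omega(\sqrt n)$ even offline \cite{price}.

\section{Online Layer-and-Choose}

The procedure has one parameter, $L\ge2$. Let
\[
h=\frac1{nL},\qquad \kappa=1+\frac1n .
\]
Each agent places an {\em order} $x$ for some cake. We think of the amount ordered from a segment as a stack of layers of thickness $h$. The order {\em uses layer $s$} of segment $g$ iff $x(g)>(s-1)h$. Layer $s$ goes on the menu at time $s$, with a price $q_s(g)$ per unit that never changes. The cost of an order is
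\[
C(x)=\sum_g C_g(x(g)),\qquad C_g(z)=\int_0^z q_{\lceil y/h\rceil}(g)\,dy .
\]
There is no money. An agent who orders $x$ receives $e^{-C(x)}x$, and the rest of the order is discarded. This way of paying comes from the Partial Allocation mechanism of Cole, Gkatzelis and Goel \cite{cgg}.

A {\em cap} is a vector $a$ with $h\one\le a\le nh\one$. An order is {\em optimal} for $v$ under $a$ iff it maximizes $e^{-C(x)}v(x)$ over $0\le x\le a$.

We begin with prices $q_1=0$ and with the {\em stock} $r_1=(1-(n-1)h)\one$. At time $t$, when an agent arrives and reports $v$, we proceed as follows.
\begin{enumerate}
\item Set the cap $a_t=\min(th\one,r_t)$.
\item Find an order $x_t$ that is optimal for $v$ under $a_t$, with $x_t(g)=0$ whenever $v(g)=0$. Other ties are broken by any rule that depends only on the reports so far. The agent departs with $e^{-C(x_t)}x_t$.
\item Define the agent's {\em bid} by $\beta_t(g)=v(g)/v(x_t)$, and set
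\[
q_{t+1}=\max(q_t,\kappa\beta_t),\qquad r_{t+1}=r_t-(x_t-h\one)_+ .
\]
\end{enumerate}

Step 2 involves only the prices $q_1,\dots,q_t$, which are already known. It can be carried out by buying layers in increasing order of $q_s(g)/v(g)$ for as long as this ratio is below $1/v(x)$.

As $x_t\le r_t$, induction gives $r_t\ge h\one$ for all $t\le n+1$. Thus the first layer, which is free, is always available, and $v(x_t)>0$. We also never run out of cake, since
\[
\textstyle\sum_t x_t\le nh\one+r_1-r_{n+1}\le\one .
\]

\begin{example}
Take two segments, three agents and $L=4$, so that $h=\frac1{12}$ and $\kappa=\frac43$. The first agent has values $(1,0)$. They order $(\frac1{12},0)$ and bid $(12,0)$, so $q_2=(16,0)$. The second agent has values $(\frac12,\frac12)$. They find the second layer of the first segment too expensive, and order $(\frac1{12},\frac16)$ at no cost. Their bid is $(4,4)$, so $q_3=(16,\frac{16}3)$. The third agent has values $(0,1)$ and orders $(0,\frac3{16})$ at cost $\frac19$. They receive value $\frac3{16}e^{-1/9}\approx0.168$, a little more than the $\frac16$ that they assign to the second agent's piece. Nobody is envious.
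\end{example}

Prices never decrease from one layer to the next, so each $C_g$ is convex. We need three consequences.

\begin{lemma}\label{orders}
Let $x$ be optimal for $v$ under a cap $a$, and let $\beta(g)=v(g)/v(x)$.
\begin{enumerate}
\item[(i)] Each $x(g)$ maximizes $\beta(g)z-C_g(z)$ over $0\le z\le a(g)$. In particular, if $x$ uses layer $s$ of $g$ then $q_s(g)\le\beta(g)$.
\item[(ii)] $v(x)\ge e^{-C(x)}v(x)\ge\max(h,v(x)/e)$.
\item[(iii)] If $x'$ is optimal for $v$ under a cap $a'$, then $v(x')\ge v(x)-v((a-a')_+)$.
\end{enumerate}
\end{lemma}
\pf
(i) The order $x$ maximizes $\ln v(x)-C(x)$. Let $0\le y\le a$, and compare $x$ with $x+\theta(y-x)$ for small $\theta>0$. By convexity,
\[
\ln\bigl(1+\theta\,\beta\cdot(y-x)\bigr)\le\theta\,(C(y)-C(x)).
\]
Dividing by $\theta$ and letting $\theta\to0$ gives $\beta\cdot y-C(y)\le\beta\cdot x-C(x)$. This maximization separates over the segments. If $x$ uses layer $s$ of $g$, the left slope of $C_g$ at $x(g)$ is at least $q_s(g)$ and at most $\beta(g)$.

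(ii) The order $h\one$ is free and has value $h$. Taking $y=0$ above gives $C(x)\le\beta\cdot x=1$.

(iii) We may suppose that $v(x')<v(x)$. Let $v(g)>0$, and suppose that $x'(g)<\min(x(g),a'(g))$. By (i), the right slope of $C_g$ at $x'(g)$ is at least $v(g)/v(x')$, whilst its left slope at $x(g)$ is at most the smaller number $v(g)/v(x)$. This contradicts convexity. Hence $x'(g)\ge\min(x(g),a'(g))\ge x(g)-(a(g)-a'(g))_+$. Multiply by $v(g)$ and sum.
\eop

By (iii), the value $v(x)$ is the same for all optimal orders, and does not decrease when the cap is raised.

Some properties of the procedure need no randomness. None of the online cut-and-choose, moving knife and mark-and-choose procedures of \cite{walsh} has either of the following two.

\begin{proposition}\label{always}
In every arrival order, the online layer-and-choose procedure is truthful and weakly envy free.
\end{proposition}
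\pf
An agent's menu is fixed before they report, and a true report gets them their favourite piece on it. So the procedure is truthful.

Let $v$ be the valuation of $\pi_t$, and let $y$ be any later order. The stock never increases, so $y\le r_t$, and $y'=\min(y,th\one)$ is at most $a_t$. Every layer after the $t$th is priced at $\beta_t$ or more. With Lemma~\ref{orders}(i), this gives
\[
\beta_t\cdot y-C(y)\le\beta_t\cdot y'-C(y')\le1-C(x_t).
\]
Using $z\le e^{z-1}$ with $z=\beta_t\cdot y$, we obtain
\[
e^{-C(y)}v(y)\le v(x_t)\,e^{\beta_t\cdot y-1-C(y)}\le e^{-C(x_t)}v(x_t).
\]
Hence $\pi_t$ does not envy the later agent.
\eop

\section{Shortages}

As long as the stock lasts, each menu contains all the earlier ones, and so nobody envies an earlier agent either. We now show that shortages are rare in random order.

Fix the profile. For any agent $i$ and time $s$, let $x$ be optimal for $v_i$ under the cap $sh\one$, and define the {\em ideal bid} $b_{i,s}(g)=v_i(g)/v_i(x)$. This is what $i$ would bid on arriving at time $s$ if the stock were unlimited. It is determined by the first $s-1$ arrivals. By Lemma~\ref{orders}(iii),
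\begin{equation}\label{mono}
b_{i,s+1}\le b_{i,s}\qquad\mbox{and}\qquad b_{\pi_s,s}\le\beta_s .
\end{equation}
The {\em customers} for layer $s$ of segment $g$ are the agents in
\[
A_s(g)=\{\,i\notin\{\pi_1,\dots,\pi_{s-1}\}\ :\ \kappa\, b_{i,s}(g)>q_s(g)\,\}.
\]
Let $W(g)=\frac1n\sum_{s=1}^n|A_s(g)|$. We call $g$ {\em crowded} iff $W(g)>L-2$, and write $B$ for the set of crowded segments.

\begin{lemma}\label{records}
In random order, each segment is crowded with probability at most $(n+1)e^{1-L/2}$.
\end{lemma}
\pf
Fix $g$ and drop it from the notation. Put $A_{n+1}=\emptyset$. If $i\in A_{s+1}$ then, by (\ref{mono}),
\[
\kappa b_{i,s}\ge\kappa b_{i,s+1}>q_{s+1}\ge\max(q_s,\kappa b_{\pi_s,s}).
\]
So $A_{s+1}$ contains only members of $A_s$ whose ideal bid at time $s$ is strictly greater than that of $\pi_s$.

Condition on the first $s-1$ arrivals. Let $k=|A_s|$, and list $A_s$ in non-decreasing order of $b_{i,s}$. The $j$th agent on this list arrives next with probability at least $1/n$, and then $|A_{s+1}|\le k-j$. The conditional expectation of $|A_{s+1}|+1$ is therefore at most
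\[
k+1-\frac1n\sum_{j=1}^k j=(k+1)\Bigl(1-\frac k{2n}\Bigr)\le(k+1)e^{-k/(2n)} .
\]
Hence $(|A_s|+1)\exp(\sum_{t<s}|A_t|/(2n))$ is a supermartingale. It starts at no more than $n+1$ and ends at $e^{W/2}$. Thus $\E[e^{W/2}]\le n+1$, and Markov's inequality completes the proof.
\eop

When $m$ is very large, some segments may be crowded. The danger is that agents then turn to other segments and exhaust these too. The small markup $\kappa$ prevents this.

\begin{lemma}\label{stock}
Suppose that $v_i(B)<h/n$ for every agent $i$. Then $a_t(g)=th$ for every time $t$ and every $g\notin B$.
\end{lemma}
\pf
We prove this by induction on $t$, together with a second claim: if $x_t$ uses layer $s$ of any segment $g$, then $\pi_t\in A_s(g)$.

Let $g\notin B$. By the second claim at earlier times, the orders before time $t$ take at most $h\sum_s|A_s(g)|=W(g)/L\le1-2/L$ from $g$. Hence
\[
r_t(g)\ge1-nh-(1-2/L)=nh\ge th ,
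\]
which is the first claim.

Now let $i=\pi_t$, and let $x$ be optimal for $v_i$ under $th\one$. The caps $th\one$ and $a_t$ differ only on $B$, and by at most $1$. By Lemma~\ref{orders}(iii) and (ii),
\[
v_i(x)\le v_i(x_t)+v_i(B)<\kappa\,v_i(x_t).
\]
If $x_t$ uses layer $s$ of $g$, then $s\le t$ and $v_i(g)>0$. Lemma~\ref{orders}(i) and (\ref{mono}) give
\[
q_s(g)\le\beta_t(g)<\kappa\,b_{i,t}(g)\le\kappa\,b_{i,s}(g),
\]
so $i\in A_s(g)$.
\eop

\section{Competitive analysis}

\subsection{Upper bound}

\begin{proposition}\label{upper}
Let $0<\delta\le1/2$. On every profile, the online layer-and-choose procedure has the following properties in random order.
\begin{enumerate}
\item[(a)] If $L=2\ln(6mn/\delta)$ then, with probability at least $1-\delta$, its allocation is envy free and $8LH_n$-efficient.
\item[(b)] If $0<\eta\le1/n$ and $L=4\ln(8n^3/(\eta\delta))$ then, with probability at least $1-\delta$, its allocation is $(1+\eta)$-envy free and $8LH_n$-efficient.
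\end{enumerate}
\end{proposition}
\pf
In case (a), Lemma~\ref{records} and a union bound show that $B$ is empty with probability at least $1-\delta$. In case (b), Lemma~\ref{records} bounds each $\E[v_i(B)]$ by $(n+1)e^{1-L/2}$. By Markov's inequality, the probability that some agent has $v_i(B)\ge\eta h$ is at most
\[
\frac{n^2(n+1)Le^{1-L/2}}{\eta}\le\frac{8n^3e^{-L/4}}{\eta}=\delta ,
\]
where we used $Le^{-L/4}\le4/e$. So suppose that $B$ is empty in case (a), and that $v_i(B)<\eta h$ for all $i$ in case (b). Lemma~\ref{stock} applies in both cases.

We first consider envy. By Proposition~\ref{always}, we need only compare $i=\pi_t$ with an earlier agent $j=\pi_s$. Remove the segments of $B$ from the order $x_s$. The result costs no more than $x_s$ and, by Lemma~\ref{stock}, was available to $i$. Hence $u_i\ge v_i(p_j)-v_i(B)$. Since $u_i\ge h$, this proves both claims about envy.

For efficiency, we bound the total price $Q_t=\sum_g q_t(g)$. Suppose that $g\notin B$ and $\beta_t(g)>q_t(g)$. Every available layer of $g$ is then priced below the bid, so $x_t(g)=th$ by Lemmas~\ref{orders}(i) and~\ref{stock}. As $\beta_t\cdot x_t=1$, the bids on all such segments sum to at most $1/(th)=nL/t$. The bids on $B$ sum to at most $v_{\pi_t}(B)/h\le1/n$. Since $q_{t+1}\le\kappa(q_t+(\beta_t-q_t)_+)$, we get
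\[
Q_{t+1}\le\kappa\Bigl(Q_t+\frac{nL}t+\frac1n\Bigr).
\]
Now $Q_1=0$ and $\kappa^n\le e$, so $Q_{n+1}\le e(nLH_n+1)$.

By Lemma~\ref{orders}(ii), agent $i=\pi_t$ has $v_i(g)/u_i\le e\beta_t(g)\le e\,q_{n+1}(g)$ for every $g$. Any allocation $(y_i)$ therefore satisfies
\[
\frac1n\sum_i\frac{v_i(y_i)}{u_i}\le\frac en\;q_{n+1}\cdot\sum_i y_i\le e^2\Bigl(LH_n+\frac1n\Bigr)\le8LH_n .
\]
The last step uses $n\ge2$ and $LH_n\ge9$.
\eop

The order need not be exactly uniform. Suppose only that, given the past, each agent yet to arrive comes next with probability at least $\sigma/n$, where $0<\sigma\le1$. The proof of Lemma~\ref{records} then gives $\E[e^{\sigma W/2}]\le n+1$, so part (a) holds with $L/\sigma$ in place of $L$.

The procedure may discard most of the cake. We can repair this by setting aside a share to be split equally, as in \cite{setaside}. For $0<\varepsilon\le1$, give agent $i$ the piece $(1-\varepsilon)\one/n+\varepsilon p_i$ in place of $p_i$. This preserves truthfulness and all the guarantees on envy, and multiplies the efficiency bound by at most $1/\varepsilon$. In every order, each agent now receives value at least $(1-\varepsilon)/n$, and at most an $\varepsilon$ fraction of each segment is discarded.

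\subsection{Lower bound}

Are both logarithms needed? They turn out to have different causes. An agent arriving at time $T$ with unfamiliar tastes might be the first of about $(n/T)\log n$ identical agents, so must be given little. That agent's envy then limits what others can be given. There are about $\log n$ scales of $T$, and each can hold back a different part of the population.

\begin{proposition}\label{lower}
For every $\alpha\ge1$, there are $c>0$ and $n_0$ with the following property. Let $m=n\ge n_0$ and $e^{-\sqrt n}\le\delta\le1/2$. Consider an online procedure, which may be randomized and may keep $\sqrt n$ agents waiting. Suppose that on every profile, in random order, its allocation is both $\alpha$-envy free and $\lambda$-competitive with probability at least $1-\delta$. Then $\lambda\ge c\ln n\,\ln(n/\delta)$.
\end{proposition}

The bound extends to any $m\ge n$ by adding worthless segments. In the proof, $n$ is large and the constants in asymptotic notation depend only on $\alpha$. We use random profiles, on which the procedure's guarantee holds by averaging.

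\paragraph{The profiles.}
Let
\[
\Delta=\lceil4\alpha^2\rceil,\qquad d=\lfloor\tfrac14\log_\Delta n\rfloor,\qquad R=\lceil n^{2/3}\rceil .
\]
Take a forest of $R$ complete $\Delta$-ary trees with levels $1,\dots,d$. Level $k$ has $M_k=R\Delta^{k-1}$ nodes, and $M_d\le2n^{11/12}$. Give each node of level $k$ its own {\em block} of $N_k=\lfloor n/(dM_k)\rfloor$ segments. The blocks are disjoint, and at most $\sum_kM_k\le2M_d$ segments lie in no block.

For a node $\nu$ of level $k$, let $\nu_1,\dots,\nu_k=\nu$ be the path to it from its root, and define
\[
V_\nu(x)=\sum_{j=1}^k\frac{2^{-j}}{N_j}\sum_{g\in\mathrm{block}(\nu_j)}x(g).
\]
A {\em type} consists of a leaf $w$ and a {\em home} segment $g$. Its valuation is $V_w(x)+2^{-d}x(g)$, which gives the whole cake value $1$.

We partition the agents into {\em clans}, whose sizes we choose below. An agent in a clan of size one is {\em single}. All members of a clan have the same type. The clans draw their leaves uniformly and independently. Independently of this, they draw distinct homes uniformly at random.

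The {\em pioneer} of a node $\nu$ is the first agent to arrive whose leaf is $\nu$ or a descendant of $\nu$. Let $U(\nu)$ be the value that the pioneer receives. An agent is the pioneer of at most one node per level. We write $\nu^-$ for the parent of $\nu$. If $\nu$ is a root, we put $V_{\nu^-}=0$ and $U(\nu^-)=0$.

\paragraph{What envy-freeness implies.}
The pioneer of $\nu$ values any piece $x$ at $V_\nu(x)$ or more. So, in an $\alpha$-envy free allocation,
\begin{equation}\label{block}
V_\nu(p_i)\le\alpha U(\nu)\qquad\mbox{for every agent $i$.}
\end{equation}
Suppose that $\nu$ has level $k$ and that its pioneer has valuation $v$ and belongs to a clan of size $K$. Each member of this clan must receive value at least $U(\nu)/\alpha$. By (\ref{block}), at most $\alpha U(\nu^-)$ of this comes from $V_{\nu^-}$. The remaining part, $v-V_{\nu^-}$, gives the whole cake value $2^{1-k}$. Summing over the clan,
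\begin{equation}\label{clan}
U(\nu)\le\alpha^2U(\nu^-)+\alpha2^{1-k}/K .
\end{equation}

The {\em checkpoints} are the times $T=R,2R,4R,\dots$ that are at most $n/4$. For a parameter $2\le\ell\le\sqrt n$, let $K_T=\lceil\ell n/T\rceil$. We call an agent {\em $T$-spoilt} iff they are the pioneer of a node $\nu$, of some level $k$, such that both they and the pioneer of $\nu^-$ (if $\nu$ is not a root) are served by time $T$, and the inequality
\begin{equation}\label{modest}
U(\nu)\le\alpha^2U(\nu^-)+\alpha2^{1-k}\,\frac{T}{\ell n}
\end{equation}
fails. The set of $T$-spoilt arrivals is determined by the first $T$ types and the procedure's random choices. Let $X_T$ be its size. By (\ref{clan}), if a $T$-spoilt agent belongs to a clan of size $K_T$, then the allocation is not $\alpha$-envy free.

The procedure cannot tell which agents have large clans, so it can spoil very few. Put $\gamma=1/\ln^3n$.

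\begin{lemma}\label{spoilt}
We can choose $\ell\ge\frac1{64}\ln(n/\delta)$ and the clan sizes so that at most $n^{0.6}$ agents are not single, and the following event has probability $o(1)$: the allocation is $\alpha$-envy free and $X_T>\gamma T$ for some checkpoint $T$.
\end{lemma}
\pf
For a checkpoint $T$, call a clan {\em hidden} iff exactly one of its members is among the first $T$ arrivals. Suppose that we place a clan of size $K=K_T\le n/4$ at random in $n'\ge3n/4$ free positions of the order, of which $T'\ge T/2$ are among the first $T$. It is hidden with probability
\begin{equation}\label{hidden}
\frac{KT'}{n'}\prod_{j=1}^{K-1}\Bigl(1-\frac{T'-1}{n'-j}\Bigr)\ \ge\ \frac\ell2\Bigl(1-\frac{2T}n\Bigr)^{\ell n/T}\ \ge\ e^{-4\ell}.
\end{equation}
There are $O(\ln n)$ checkpoints, so it is enough to obtain a bound of $o(1/\ln n)$ for each one.

{\em Case 1: $\delta<1/n$.} Take $\ell=\frac18\ln(1/\delta)$, and make every agent single. Fix $T$, and compare this with a second experiment in which one clan has size $K_T$ and all other agents are single. In the second experiment, condition on the large clan being hidden. The first $T$ types then have the same distribution as in the first experiment. The position of the clan's early member is uniform in $\{1,\dots,T\}$, independently of these types and of the procedure's random choices. If this member is $T$-spoilt, the procedure fails. By (\ref{hidden}),
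\[
\delta\ge e^{-4\ell}\,\E[X_T]/T=\sqrt\delta\;\E[X_T]/T ,
\]
where the expectation refers to the first experiment. Markov's inequality gives $\Pr[X_T>\gamma T]\le1/(\gamma\sqrt n)$.

{\em Case 2: $\delta\ge1/n$.} Take $\ell=\frac1{32}\ln n$. For each checkpoint $T$, create $J=\lceil n^{1/4}\rceil$ clans of size $K_T$. These clans contain $O(n^{7/12}\ln n)$ agents in all, which is at most $n^{0.6}$. Make the other agents single.

Fix $T$, and let $Z$ be the number of its $J$ clans that are hidden. Place these clans in the order first, one at a time. As $n^{0.6}\le T/2$, the bound (\ref{hidden}) applies each time. So $Z$ dominates a binomial variable with parameters $J$ and $n^{-1/8}$. By a Chernoff bound, $Z\ge n^{1/8}/2$ except with probability $\exp(-n^{1/8}/8)$.

Now condition on the first $T$ types, the procedure's random choices, and the set of all hidden clans, including those of size one. Distinct clans have distinct homes, so the types determine which of the first $T$ positions are held by hidden clans. The assignment of the hidden clans to these positions is still uniformly random. Indeed, exchanging the positions of the early members of two hidden clans, and also exchanging the two clans' types, preserves probabilities and everything on which we conditioned.

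If $X_T>\gamma T$, then at least $\gamma T-n^{0.6}\ge\gamma T/2$ of these positions are $T$-spoilt. For the allocation to be $\alpha$-envy free, the $Z$ hidden clans of size $K_T$ must avoid them all. This has conditional probability at most $(1-\gamma/2)^Z$. The total probability is at most $\exp(-n^{1/8}/8)+\exp(-\gamma n^{1/8}/4)$.
\eop

\noindent{\bf Proof of Proposition~\ref{lower}:\ \ }
Choose $\ell$ and the clans as in Lemma~\ref{spoilt}.

{\em Pioneers arrive early.} Let $\nu$ have level $k$, and let $\tau(\nu)$ be the arrival time of its pioneer, or infinity if there is none. Each of the first $n/4$ arrivals is single with conditional probability at least $1/2$, and then has a fresh uniform leaf. Hence
\[
\Pr[\tau(\nu)>t]\le\bigl(1-1/(2M_k)\bigr)^t\qquad\mbox{for integers $0\le t\le n/4$.}
\]
Let $\mathcal E$ be the event that every node, of every level $k$, has $\tau(\nu)\le5M_k\ln n$, and that no leaf is drawn by more than $2n/M_d$ single agents. There are at most $n$ nodes, and $n/M_d\ge n^{1/12}/2$. So the last inequality and a Chernoff bound give $\Pr[\mathcal E]=1-o(1)$.

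On $\mathcal E$, let $T(\nu)$ be the first checkpoint at or after $\tau(\nu)$. This exists, and $T(\nu)\le\max(R,2\tau(\nu))\le10M_k\ln n$. Summing the tail bound gives $\E[\tau(\nu)1_{\mathcal E}]\le2M_k$, and so $\E[T(\nu)1_{\mathcal E}]\le5M_k$. Define
\[
Y(\nu)=\sum_{j=1}^k(2\alpha^2)^{k-j}\,T(\nu_j),\qquad
S=\sum_{k=1}^d\ \sum_{\nu\text{ of level }k}\frac{N_k\,Y(\nu)}{M_k}.
\]
By the choice of $\Delta$, we have $(2\alpha^2)^{k-j}M_j\le2^{j-k}M_k$. Hence $Y(\nu)\le20M_k\ln n$ on $\mathcal E$, and $\E[Y(\nu)1_{\mathcal E}]\le10M_k$. It follows that $\E[S1_{\mathcal E}]\le10n$.

Therefore, with probability at least $1-\delta-\frac1{10}-o(1)>0$, all of the following hold: the allocation is $\alpha$-envy free and $\lambda$-competitive, $\mathcal E$ occurs, $S\le100n$, and $X_T\le\gamma T$ at every checkpoint. We fix such an outcome. Note that every $u_i$ is positive, since the allocation is $\lambda$-competitive.

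{\em Most pioneers receive little.} Call $\nu$ {\em faulty} iff (\ref{modest}) fails with $T=T(\nu)$. Consider the faulty nodes of level $k$ with a given value $T$ of $T(\nu)$. At most $\gamma T$ of them have a $T$-spoilt pioneer. For each of the others, the pioneer of $\nu$ or of $\nu^-$ is still waiting at time $T$. This accounts for at most $(\Delta+1)\sqrt n\le\gamma T$ nodes. Summing over the checkpoints $T\le10M_k\ln n$, level $k$ has at most $40M_k/\ln^2n$ faulty nodes.

Call $\nu$ {\em clean} iff none of $\nu_1,\dots,\nu_k$ is faulty. At each level, the fraction of nodes that are not clean is at most $40d/\ln^2n=O(1/\ln n)$. For a clean node, applying (\ref{modest}) along its path gives $U(\nu)\le2\alpha\,2^{-k}Y(\nu)/(\ell n)$. By (\ref{block}),
\begin{equation}\label{clean}
V_\nu(p_i)\le\frac{2\alpha^2\,2^{-k}\,Y(\nu)}{\ell n}\qquad\mbox{for every agent $i$.}
\end{equation}

{\em Most agents receive little.} Call an agent {\em ordinary} iff they are single, their leaf is clean, and their home lies in the block of a clean node. Single agents have distinct homes, and no leaf has more than $2n/M_d$ of them. So the number of ordinary agents is $n^*=(1-O(1/\ln n))n\ge n/2$.

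Let $i$ be ordinary, with leaf $w$, and with home $g$ in the block of a node $\nu$ of level $k$. Since $V_\nu(p_i)\ge2^{-k}p_i(g)/N_k$, inequality (\ref{clean}) gives
\[
p_i(g)\le\frac{2\alpha^2N_kY(\nu)}{\ell n}\le\frac{2\alpha^2}{\ell d}\cdot\frac{Y(\nu)}{M_k}.
\]
Also $Y(w)\le20M_d\ln n\le n/d$, so (\ref{clean}) gives $2^dV_w(p_i)\le2\alpha^2/(\ell d)$. Adding these,
\[
2^du_i\le\frac{2\alpha^2}{\ell d}\Bigl(1+\frac{Y(\nu)}{M_k}\Bigr).
\]
The block of $\nu$ contains the homes of at most $N_k$ ordinary agents. So the sum of $2^du_i$ over the ordinary agents is at most $2\alpha^2(n+S)/(\ell d)$. Their arithmetic mean, and hence their geometric mean, is at most $1/\rho$, where $\rho=\ell d/(404\alpha^2)$.

{\em A better allocation.} Halve every piece, and then give each ordinary agent half of their home segment as well. This is an allocation. Every agent keeps at least half their value, and each ordinary agent has value at least $2^{-d}/2$. Comparing Nash welfares gives $\lambda\ge\frac12\rho^{n^*/n}$. As $1\le\rho\le n$ and $n^*/n=1-O(1/\ln n)$, this is $\Omega(\rho)=\Omega(\ln n\,\ln(n/\delta))$.
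\eop

\section{Cakes with unknown segments}\label{unknown}

So far we have known where the cake is homogeneous. Since Proposition~\ref{upper}(b) does not depend on $m$, standard randomized rounding lets us replace this knowledge by a bound on the agents' densities. The bound affects the number of cuts, but not the competitive ratio.

\begin{proposition}
Let the cake be $[0,1]$. Suppose that each valuation has a piecewise constant density, with unknown breakpoints, which is bounded by a known number $D$. Let $\delta$, $\eta$ and $L$ be as in Proposition~\ref{upper}(b). There is a randomized online procedure that gives each agent a finite union of intervals and that, in random order, is $(1+6\eta)$-envy free and $16LH_n$-efficient with probability at least $1-2\delta$. It is truthful in expectation if agents report without seeing the earlier pieces.
\end{proposition}
\pf
We simulate layer-and-choose on the segments defined by the breakpoints reported so far. When a segment is split, its parts inherit its stock and its past orders, and share its prices and bids in proportion to length. A past order remains optimal, because averaging any competing order over these parts keeps its value and, by convexity, does not raise its cost. The simulation is thus a run on the common refinement of all $n$ valuations, and Proposition~\ref{upper}(b) applies. Every measurable division of $[0,1]$ has the same values as some allocation of these segments.

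Regard the simulated pieces $p_i$ as step functions on $[0,1]$. In advance, divide $[0,1]$ into $N$ equal cells, and draw an independent uniform $\xi_I\in[0,1)$ for each cell $I$. Agent $\pi_t$ actually receives those points $z$ of each cell $I$ with
\[
\sum_{s<t}p_{\pi_s}(z)\le\xi_I<\sum_{s\le t}p_{\pi_s}(z).
\]
These sets are disjoint finite unions of intervals, and can be computed online.

Fix the order and the reports. Agent $i$'s value for the set given to $j$ has mean $v_i(p_j)$, which implies truthfulness in expectation. It is a sum of independent terms, one in $[0,v_i(I)]$ for each cell, and $\sum_Iv_i(I)^2\le D/N$. By Hoeffding's inequality, all $n^2$ such values are within $\eta h$ of their means, except with probability $2n^2\exp(-2\eta^2h^2N/D)$. Choose $N$ so that this is at most $\delta$.

As $u_i\ge h$, agent $i$ then values their own set at $(1-\eta)u_i$ or more. If the simulation also succeeds, they value any other set at $(1+2\eta)u_i$ or less. Both claims follow from $\eta\le1/2$.
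\eop

\section{Related work}

The online model and weak envy-freeness are due to Walsh \cite{walsh}. His procedures allocate the whole cake with few cuts, whereas ours discards cake and gives out disconnected pieces. Kash, Procaccia and Shah \cite{kash} study agents with Leontief preferences who arrive and stay. They show that envy-freeness conflicts with a dynamic form of Pareto optimality. Their mechanisms release a $t/n$ fraction of the resources after $t$ arrivals, and our cap grows in a similar way. Other work allows resources to be taken back from earlier agents \cite{fpv,lll}.

The closest positive results make stochastic assumptions. Sinclair, Jain, Banerjee and Yu \cite{sinclair} determine the trade-off between envy and waste when agents come from a finite set of types with a known distribution. Jalota and Ye \cite{jalota} allow an unknown distribution over types, with a fixed set of goods. They obtain $O(\sqrt n)$ regret in the logarithmic Nash objective together with $O(\sqrt n)$ violation of the capacities. Kulkarni, Mehta and Shahkar \cite{kms} approximate maximin shares of indivisible goods for agents from a known list of types. Under their assumptions, the first two papers lose much less welfare than we do. Our bounds hold when every agent may be of a new type and there are as many segments as agents, or more. We know of no earlier envy free procedure with a sublinear competitive ratio in this generality.

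In a different line of work, the agents are fixed and the goods arrive online. Benad\`e {\it et al.} \cite{benade} study the conflict between envy and efficiency in that model, and Banerjee {\it et al.} \cite{setaside} study Nash welfare.

Our procedure borrows two ideas. Paying by discarding a fraction of one's piece, and the resulting factor $e$, come from the offline mechanism of Cole, Gkatzelis and Goel \cite{cgg}. Setting prices from the values of earlier arrivals is standard in secretary problems (see, for example, \cite{kp}). What we add is the use of layers with frozen prices. These let the menu grow without creating envy, and they make ideal bids decrease over time, which is what allows an argument about records.

\section{Conclusions}

When agents arrive in random order and cake can be discarded, an online procedure need not settle for a weakened form of envy-freeness. On a cake with polynomially many known segments, it can be truthful and, with high probability, exactly envy free, at a cost of a factor $O(\log^2n)$ in Nash welfare. With $n$ or more segments, this factor is optimal.

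Several questions remain. Can exact envy-freeness be had with a polylogarithmic ratio that does not depend on $m$? Can the share $(1-\varepsilon)/n$ be raised to exactly $1/n$, or waste be avoided altogether, at a polylogarithmic cost? What is possible with connected pieces? Finally, our agents cannot choose when to arrive. As the menu grows over time, they may prefer to come late, and it would be interesting to know what can be guaranteed when they are free to do so.

\end{document}
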